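# Overfitting and Instability with Randomly Compressed Gradient Updates: Sharp Projection Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed gradient descent takes each step in a random low-dimensional image of the parameter set and then lifts the result back. Huang, Lei and Kabán stated that, on convex problems with $n$ examples, it keeps the $\widetilde O(1/\sqrt n)$ stability and excess risk of the uncompressed method. We show that their projection dimensions are too small for this, and we determine by how much. We construct a non-smooth problem, on a set of large Gaussian width, where the full-batch method with their parameters and their minimum $\ell_1$-norm lift has excess risk $\widetilde\Omega(n^{-1/4})$. To restore the rate, it is necessary and sufficient to multiply their dimensions by $\widetilde\Theta(n)$. For a constant projection dimension and width at least of order $\sqrt{\log n}$, we find the optimisation error, excess risk and uniform stability of the full-batch method up to constant factors, in the worst case over problems and lifts. Finally, on smooth problems with the dimension held at the largest value they propose, no lift is $\widetilde O(1/\sqrt n)$-stable.

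**Keywords:** Gradient compression, Gaussian width, uniform stability, overfitting, lower bounds.

## 1 Introduction

Gradient methods for convex learning can generalise at a rate that does not depend on the dimension. The usual explanation is stability: replacing one training example moves the output very little [Hardt et al., 2016, Bassily et al., 2020]. Since high-dimensional gradients are expensive to transmit, it matters whether this property survives compression.

CompSGD [Kasiviswanathan, 2021] and its full-batch variant CompGD compress by Gaussian random projection. The projection dimension $m_t$ is chosen from the Gaussian width $\omega$ of the parameter set. After each step, the algorithm selects a parameter vector consistent with the compressed one. We call the selection rule a *lift*.

[Huang et al., 2023] state that $m_t\asymp\omega^2(t+1)^2$ gives uniform stability and excess risk $\widetilde O(1/\sqrt n)$ for every lift. They name the minimum $\ell_1$-norm rule as a concrete choice. The rate $1/\sqrt n$ is optimal, so the quantity left to improve is the projection dimension. We find that it must instead be increased by a power of $n$.

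**Contributions.** We use the step sizes and iteration counts of [Huang et al., 2023]. All lower bounds are in sufficiently large ambient dimension, and items 2–4 assume $\omega^2\ge c_0\log n$ for an absolute constant $c_0$.

1. With their schedule and the $\ell_1$ lift, CompGD has excess risk $\widetilde\Omega(n^{-1/4})$ on a non-smooth problem of large width. The schedule must be multiplied by $\widetilde\Theta(n)$ to recover $\widetilde O(1/\sqrt n)$ (Theorems 1 and 2).
2. For constant projection dimension, we give matching upper and lower bounds for CompGD in the worst case over lifts, with and without smoothness (Corollary 1).
3. For CompSGD, their schedule permits $\Omega(1)$ instability on linear losses. With the $\ell_1$ lift, its largest dimension cannot be reduced by more than logarithmic factors without losing the risk rate (Theorem 4).
4. For smooth CompGD with constant dimension $m\ge\omega^2n$, *every* lift needs $m=\widetilde\Omega(\omega^2n^{3/2})$ to be $\widetilde O(1/\sqrt n)$-stable (Theorem 5).

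In particular, Theorems 2(1), 5 and 7 of [Huang et al., 2023] do not hold as stated. We read their Theorem 7 as the non-smooth result that its title and their Table 2 describe. The corresponding optimisation rates remain valid.

**Outline.** Section 2 fixes the setting and Section 3 gives upper bounds. Sections 4 and 5 state the lower bounds for generalisation and stability. Section 6 proves them, and Section 7 concludes.

**Table 1.** Order of the smallest constant dimension that makes each quantity $O(1/\sqrt n)$ for all problems and lifts, when $\omega^2\ge c_0\log n$. The starred entry assumes $\omega/n^{1/4}\to\infty$.

| | Largest $m_t$ in [Huang et al., 2023] | Optimisation | Excess risk | Stability |
|---|---|---|---|---|
| CompGD, smooth | $\omega^2n$ | $\omega^2n$ | $\omega^2n^{3/2}$ (*) | $\omega^2n^2$ |
| CompGD, non-smooth | $\omega^2n^4$ | $\omega^2n^4$ | $\omega^2n^5$ | $\omega^2n^5$ |

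### 1.1 Related work

Empirical risk minimisers can overfit convex problems [Shalev-Shwartz et al., 2010, Feldman, 2016]. For gradient descent with step size $\eta$ and $T$ steps, excess risk lower bounds of order $\eta\sqrt T$ [Amir et al., 2021, Livni, 2024] and $\sqrt{\eta T/n^{3/2}}$ [Burla and Livni, 2026] are known. Both are $O(1/\sqrt n)$ at the non-smooth parameters studied here, where gradient descent provably generalises. The overfitting in our examples is therefore caused by compression. [Shin and Park, 2026] study how a different perturbation, rounding, affects stability.

Our constructions use Feldman's penalty, which the sample cannot detect. From [Burla and Livni, 2026] we take the idea of recording the sample through a linear loss and decoding it with a maximum of affine functions. Prescribing gradients along sample-dependent paths follows [Livni, 2024]. The new ingredient is to make the lift append the check bits of an error-correcting code to the recorded sample. Lemma 1 rests on an elementary case of the Dvoretzky–Milman phenomenon [Vershynin, 2018].

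The upper bounds combine known tools: the Bregman decomposition of [Carmon et al., 2024], self-bounding [Srebro et al., 2010] and offset symmetrisation [Liang et al., 2015].

## 2 Preliminaries

An *instance* consists of a compact convex set $\mathcal C\subset\mathbb R^d$, a starting point $\mathbf w_1\in\mathcal C$, a distribution of examples $z$, and losses $f(\cdot,z)$ that are convex on $\mathbb R^d$. Subgradients at points of $\mathcal C$ have norm at most $L$. A loss is *smooth* if its gradient is $1$-Lipschitz on $\mathbb R^d$. We write $F$ for the population risk and $F_S$ for the empirical risk on an i.i.d. sample $S$ of size $n$.

**Notation conventions.** The norm $\|\cdot\|$ is Euclidean and $\|\mathcal C\|$ is the diameter. The Gaussian width is $\omega(\mathcal C)=\mathbb E\sup_{\mathbf w\in\mathcal C}\langle g,\mathbf w\rangle$ with $g\sim N(0,I)$. We write $\Pi$ for Euclidean projection and $r_+=\max\{r,0\}$. Tildes hide powers of $\log n$. An instance is *normalised* if $L\le1$ and $\|\mathcal C\|\le1$.

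### 2.1 Compressed updates and lifts

Let $\Phi_t\in\mathbb R^{m_t\times d}$ be independent matrices with i.i.d. $N(0,1/m_t)$ entries. One update is

$$\mathbf v_t=\mathbf w_t-\eta_t\hat g_t,\qquad\theta_t=\Pi_{\Phi_t\mathcal C}(\Phi_t\mathbf v_t),\qquad\mathbf w_{t+1}\in\{\mathbf w\in\mathcal C:\Phi_t\mathbf w=\theta_t\}.\tag{1}$$

CompGD uses $\hat g_t=\nabla F_S(\mathbf w_t)$, and CompSGD uses the gradient of a uniformly drawn training example. The output is $\bar{\mathbf w}=\sum_{t\le T}\eta_t\mathbf w_t/\sum_{t\le T}\eta_t$.

We call the last set in (1) the *fibre*. A lift is any measurable rule that selects a point of the fibre without seeing future randomness. The *$\ell_1$ lift* selects a point of least $\ell_1$ norm, as in [Huang et al., 2023, eq. (16)].

The following regimes correspond to their Theorems 5, 7 and 2. In each of them, $\sum_t\eta_t\asymp\sqrt n$.

- **(S)** CompGD with smooth losses, $T=\lceil\sqrt n\rceil$ and $\eta_t=1/2$.
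- **(N)** CompGD without smoothness, $T=n^2$ and $\eta_t=T^{-3/4}$.
- **(R)** CompSGD with smooth losses, $T=n$ and $\eta_t=1/\sqrt t$.

### 2.2 Stability and generalisation

Define

$$\epsilon_{opt}=\mathbb E[F_S(\bar{\mathbf w})-\min_{\mathcal C}F_S],\qquad\epsilon_{risk}=\mathbb E F(\bar{\mathbf w})-\min_{\mathcal C}F,$$

$$\epsilon_{stab}=\sup_{S\sim S',\,z}\mathbb E[f(\bar{\mathbf w}(S),z)-f(\bar{\mathbf w}(S'),z)],$$

where $S\sim S'$ differ in one example. Then $\epsilon_{risk}\le\epsilon_{opt}+\epsilon_{stab}$ [Shalev-Shwartz et al., 2010].

## 3 Upper Bounds for CompSGD and CompGD

The effect of compression is controlled by

$$\Delta=\sum_{t\le T}\omega/\sqrt{m_t}.$$

**Theorem 1 (Upper bounds for every lift).** *Let $\omega\ge\max\{1,\omega(\mathcal C)\}$ and $m_t\ge\omega^2$. The following hold with constants depending only on $L$ and $\|\mathcal C\|$.*

1. *In (S) and (N), $\epsilon_{opt}=O((1+\Delta)/\sqrt n)$. In (R), $\epsilon_{opt}=O((\log n+\Delta)/\sqrt n)$.*
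2. *In all three regimes, $\epsilon_{stab}=O(1/\sqrt n+\Delta)$.*
3. *With $q=2$ in (S) and $q=1$ in (N),*
$$\epsilon_{risk}=O\Big(\frac{1+\Delta}{\sqrt n}+\min\Big\{\Delta,\frac{\omega}{\sqrt n}\Big\}^q\Big).$$

The proof is in Appendix A. The schedule $m_t\asymp\omega^2(t+1)^2$ has $\Delta\asymp\log n$. This suffices for optimisation but makes the stability bound vacuous.

*Remark 1.* Lemma 1 and Theorem 19 of [Huang et al., 2023] assert a multiplicative distortion bound, which would avoid the additive term $\Delta$. Their proofs apply Gordon's theorem to the *normalised* differences of points of $\mathcal C$. These fill a unit sphere, whose width is of order $\sqrt{\dim\mathcal C}$ and is not controlled by $\omega(\mathcal C)$.

## 4 Generalisation of CompGD

### 4.1 The $\ell_1$ lift without smoothness

**Theorem 2 (The $\ell_1$ lift overfits).** *Let $n$ be sufficiently large and $n^{-1/2}\le\alpha\le1$. There is an instance with $L\le2$ and $\|\mathcal C\|=O(1+\alpha\log n)$ on which CompGD in regime (N), with the $\ell_1$ lift and*
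$$m_t=\lceil\omega(\mathcal C)^2(t+1)^2/\alpha^2\rceil,$$
*satisfies*
$$\epsilon_{risk}=\Omega\Big(\frac{\sqrt\alpha}{n^{1/4}\sqrt{\log n}}\Big).$$

The choice $\alpha=1$ is the schedule of [Huang et al., 2023]. Uncompressed gradient descent has excess risk $\widetilde O(1/\sqrt n)$ on the same instance [Bassily et al., 2020].

For $\alpha\le1/\log n$ the diameter is bounded, and Theorem 1 gives $\epsilon_{risk}=O(n^{-1/2}+\alpha\log n)$. So the worst-case risk is $\widetilde O(n^{-1/2})$ exactly when $\alpha=\widetilde O(n^{-1/2})$. This means multiplying the dimensions by $n$, up to logarithms.

*Remark 2.* The width of this instance is taken sufficiently large in terms of $n$, and we do not optimise it. By Theorem 1, some growth of the width is unavoidable.

### 4.2 The worst-case lift

The remaining lower bounds hold at a prescribed width. For a sufficiently large absolute constant $c_0$, assume

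$$n\ge c_0,\qquad c_0\log n\le\omega^2\le m,\qquad c_0\log n\le m_t\le m,\tag{2}$$

and put $\Delta_0=T\omega/\sqrt m$. A constant schedule $m_t\equiv m$ has $\Delta_0=\Delta$. The schedule of [Huang et al., 2023] has $\Delta_0\asymp1$. The instances in Theorems 3–5 are normalised and satisfy $\omega/10\le\omega(\mathcal C)\le\omega$.

**Theorem 3 (Excess risk).** *Assume (2). In each of (S) and (N), there are an instance and a lift depending only on $(t,\Phi_t,\theta_t)$ such that*
$$\epsilon_{risk}=\Omega\big(\min\{1,\Delta_0,\omega/\sqrt n\}^q\big),$$
*with $q$ as in Theorem 1.*

Their schedule therefore permits constant excess risk once $\omega\ge\sqrt n$, even for smooth losses.

## 5 Stability and Sharp Dimensions

**Theorem 4 (Linear losses).** *Assume (2). In each of (S), (N) and (R), there are instances with linear losses for which the following hold.*

1. *If $\Delta_0\ge n^{-1/2}$ and $m_t\equiv m$, the $\ell_1$ lift has $\epsilon_{stab}=\Omega(\min\{1,\Delta_0\})$. For varying $m_t$, the same holds for the lift that returns $\mathbf w_1$ whenever it lies in the fibre and otherwise minimises the $\ell_1$ norm.*
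2. *If $\Delta_0\ge100$, the $\ell_1$ lift has $\epsilon_{opt}=\epsilon_{risk}=\Omega(\min\{1,\Delta_0/\sqrt n\})$.*

For CompSGD with the $\ell_1$ lift, part 2 shows that risk $O(\log n/\sqrt n)$ requires $\max_tm_t=\Omega(\omega^2n^2/\log^2n)$. By part 1 and Theorem 1, the constant dimension needed for $O(1/\sqrt n)$ stability is of order $\omega^2n^3$.

One might hope that a better lift restores stability. In the next example the projection onto $\Phi_t\mathcal C$ is itself responsible.

**Theorem 5 (Every lift is unstable).** *Assume (2) and $m_t\equiv m\ge\omega^2n$. In regime (S), there is an instance on which every lift has*
$$\epsilon_{stab}=\Omega\Big(\omega\sqrt{\frac{T}{m\log n}}\Big).$$

At $m\asymp\omega^2(T+1)^2$ this is $\Omega(n^{-1/4}/\sqrt{\log n})$, whereas [Huang et al., 2023, eq. (87)] would give $O(n^{-1/2})$.

**Corollary 1 (Exact worst-case rates).** *Assume (2) and $m_t\equiv m$. In (S) and (N), take the supremum over lifts and normalised instances with $\omega(\mathcal C)\le\omega$. Then*

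$$\sup\epsilon_{opt}\asymp\min\Big\{1,\frac{1+\Delta}{\sqrt n}\Big\},\qquad\sup\epsilon_{stab}\asymp\min\Big\{1,\frac1{\sqrt n}+\Delta\Big\},$$

$$\sup\epsilon_{risk}\asymp\min\Big\{1,\frac{1+\Delta}{\sqrt n}+\min\Big\{\Delta,\frac\omega{\sqrt n}\Big\}^q\Big\}.$$

## 6 Proofs

### 6.1 Thickening a parameter set

Let $K\subset\mathbb R^p$ be compact and convex, let $\psi:K\to[0,1]$ be continuous and concave with maximum $1$, and let $\gamma>0$. Define

$$\mathcal C=\{(x,y)\in K\times\mathbb R^k:\|y\|\le\gamma\psi(x)/\sqrt k\}.$$

This set is convex. As $k\to\infty$, its diameter tends to that of $K$, and
$$(1-o(1))\gamma\le\omega(\mathcal C)\le\omega(K)+\gamma.$$
Our losses do not depend on $y$, and all runs start with $y=0$.

Split $\Phi_t=(A_t,M_t)$ according to the two blocks. Let $x_t$ and $v_t$ be the first blocks of $\mathbf w_t$ and $\mathbf v_t$, and put

$$\rho_t=\gamma/\sqrt{m_t},\qquad\Gamma_t(x)=\|A_t(x-v_t)\|-\rho_t\psi(x).$$

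**Lemma 1.** *Fix $0<\nu<\min_t\rho_t$. With probability tending to $1$ as $k\to\infty$, uniformly over samples and lifts, the following hold for all $t\le T$.*

1. *We have $\|\Phi_t\mathbf v_t-A_tv_t\|\le\nu$. The image under $M_t$ of the ball of radius $\gamma/\sqrt k$ lies between the balls of radii $\rho_t-\nu$ and $\rho_t+\nu$.*
2. *We have $\Gamma_t(x_{t+1})\le\min_K(\Gamma_t)_++4\nu$.*
3. *If $x\in K$ and $\Gamma_t(x)\le-2\nu$, then $\theta_t=\Phi_t\mathbf v_t$ and the fibre contains a point with first block $x$.*

*Proof.* Since $y_t$ is independent of $M_t$, we have $\mathbb E\|M_ty_t\|^2\le\gamma^2/k$. By the law of large numbers, $(\gamma^2/k)M_tM_t^\top\to\rho_t^2I$. This proves part 1.

By part 1, the distance from $\Phi_t\mathbf v_t$ to the image of the slice of $\mathcal C$ over $x$ lies between $(\Gamma_t(x)-2\nu)_+$ and $(\Gamma_t(x)+2\nu)_+$. By (1), $x_{t+1}$ minimises this distance. Parts 2 and 3 follow. □

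We may make one coordinate of $K$ *heavy* by placing it along the unit vector $(1,\dots,1)/\sqrt k$ of a further copy of $\mathbb R^k$. This isometry preserves Lemma 1 and multiplies that coordinate's weight in the $\ell_1$ norm by $\sqrt k$. Since $\|y\|_1\le\gamma$, the $\ell_1$ lift then minimises the absolute value of the heavy coordinate over the fibre, up to an error that vanishes as $k\to\infty$.

We also use the standard bound, for fixed unit vectors $u,u'$ and $0<r\le1$,

$$\Pr\big(|\langle A_tu,A_tu'\rangle-\langle u,u'\rangle|>r\big)\le4e^{-cm_tr^2}.\tag{3}$$

### 6.2 Proof of Theorem 2

A linear loss records the sample in the iterate. Records of similar samples are too close for a convex loss to steer them far apart. We let the loss switch the movement of the lift on and off, so that the lift writes check bits which separate these records.

Let $z$ be uniform on $[n^2]$, and let $\mathcal J$ be the family of $n$-element subsets of $[n^2]$. With probability at least $1/2$ the examples are distinct and form a set $J\in\mathcal J$. Excess risk is non-negative, so it suffices to consider this event. Put $c_J=\mathbf 1_J/\sqrt n$.

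**Step 1: the code.** Let $j=\lceil\alpha\sqrt n\rceil$ and $B_0=\lceil25j\log n\rceil$. Each $J$ has at most $n^{3j}$ neighbours $J'$ with $0<|J\setminus J'|<j$. By Hoeffding's inequality, a Hamming ball of radius $B_0/4$ occupies at most a fraction $e^{-B_0/8}<n^{-3j}$ of $\{0,1\}^{B_0}$. We can therefore assign words greedily so that neighbours receive words at distance at least $B_0/4$.

Replace each bit $b$ by the pair $(b,1-b)$. This gives words $b_J$ of length $B=2B_0$ and weight $B/2$, and the first $i$ bits of each sum to within $1/2$ of $i/2$. Moreover,

$$\langle b_J-b_{J'},b_J\rangle\ge0\ \text{ for all }J',\qquad\langle b_J-b_{J'},b_J\rangle\ge B/8\ \text{ for neighbours}.\tag{4}$$

Set
$$H=\lfloor T/(16B)\rfloor,\qquad P=H/T,\qquad\ell=\alpha P/4,\qquad R=\ell\sqrt B/2.$$
Then
$$R^2\asymp\frac{\alpha}{\sqrt n\log n},\qquad R^2\le\frac{\alpha^2}{j}\le\frac jn.$$

**Step 2: the intended path.** Write $x=(x_0,a,\xi,\pi)\in\mathbb R\times\mathbb R^{n^2}\times\mathbb R^B\times\mathbb R^{\mathcal J}$. Let $e_0$, $e_i$ and $e_J$ be the unit vectors of $x_0$, $\xi_i$ and $\pi_J$. With $t_0=\lceil T/4\rceil$ and $t_1=\lceil3T/4\rceil$, define

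$$D_J(x)=\langle c_J,a\rangle+\ell\langle b_J,\xi\rangle-R\pi_J-2R^2-\frac{t_1-1/2}{T},$$

$$f_0(x,z)=-\frac{x_0}{\sqrt n}-a_z+\frac1{2\sqrt n}\max_{J'}\big(D_{J'}(x)\big)_++\max_{J'\not\ni z}\Big(\pi_{J'}-\frac R{400}\Big)_+.$$

Let $r_t=\alpha/(t+1)$. We prescribe displacements $d_{J,t}$ for the lift as follows.

- In stage $0$, which consists of the steps $t\le t_0$, put $d_{J,t}=r_te_0$.
- The next $4HB$ steps form stages $1,\dots,B$, each made of four blocks of $H$ steps. In the second block of stage $i$, put $d_{J,t}=\frac{\alpha}{4T}b_{J,i}(e_0+e_i)$.
- At all other steps, put $d_{J,t}=0$.

We have $\|d_{J,t}\|\le r_t$, and all stages end before step $t_1$. Starting from $X_{J,1}=0$, set

$$V_{J,t}=X_{J,t}-\frac{\eta}{n}\sum_{z\in J}\nabla f_0(X_{J,t},z),\qquad X_{J,t+1}=V_{J,t}+d_{J,t},$$

where $\eta=n^{-3/2}$. We compute this path by induction.

For $t\le t_1$ we have $a=(t-1)c_J/T$, $0\le\xi_i\le\ell$ and $\pi=0$. Since $\ell\langle b_{J'},\xi\rangle\le2R^2$, every $D_{J'}$ is negative and only the linear terms act. After the last stage, $\xi=\ell b_J$.

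For $t>t_1$, put $u=(t-t_1-1)/(2T)\le1/8$. We claim that

$$a=(t_1/T+u)c_J,\qquad\xi=(1-u)\ell b_J,\qquad\pi=uRe_J.\tag{5}$$

This holds at $u=0$. At any point of this form, $D_J=1/(2T)+u(1-3R^2)>0$. For $J'\ne J$,

$$D_J-D_{J'}\ge\frac34\cdot\frac{|J\setminus J'|}{n}+\frac78\ell^2\langle b_J-b_{J'},b_J\rangle-\frac{R^2}8>0.$$

Indeed, if $J'$ is not a neighbour, the first term is at least $3R^2/4$. If it is a neighbour, (4) makes the second term at least $7R^2/16$. So $D_J$ is the unique active piece, and the next step preserves (5).

For $z\in J$, the last term of $f_0$ vanishes near the whole path, because $\pi_{J'}=0$ for $J'\ne J$. Hence the training losses are affine near each $X_{J,t}$. By (5), the average of $\pi_J$ over $t\le T$ is at least $R/100$.

**Step 3: the direction of the lift.** Let $\vartheta_0$ be the value of $x_0$ after stage $0$, and put $\vartheta_i=\vartheta_0+i(4P+\ell/2)$. Each gradient step adds $1/T$ to $x_0$. By the balance of the code, stage $i\ge1$ starts with $|x_0-\vartheta_{i-1}|\le\ell/2$. Since $\ell\le P/4$, the endpoint of every step in its second block satisfies

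$$x_0\ge\vartheta_{i-1}+P/2,\qquad x_0+\xi_i\le\vartheta_i.$$

With the convention $\xi_0=0$, define

$$\lambda_i(x)=\vartheta_i+P/2-x_0-\xi_i,\qquad h(x)=\max_{0\le i\le B}\Lambda^{-i}(\lambda_i(x))_+.$$

Consider a step of stage $i\ge0$ with $d_{J,t}\ne0$. At $X_{J,t+1}$ we have $\lambda_i\ge P/2$, and $\lambda_{i'}\le0$ for all $i'<i$. Fix $\Lambda$ so large that $h=\Lambda^{-i}\lambda_i$ at each of these finitely many endpoints.

The displacement $d_{J,t}$ is a positive multiple of $-\nabla\lambda_i$, and $h\ge\Lambda^{-i}\lambda_i$ everywhere. Therefore

$$X_{J,t+1}\text{ is the unique minimiser of }h\text{ on }\{x:\|x-V_{J,t}\|\le\|d_{J,t}\|\}.\tag{6}$$

This is also true when $d_{J,t}=0$.

**Step 4: the length of the lift.** Let $\sigma_{J,t}=(r_t^2-\|d_{J,t}\|^2)^{1/2}$. It is zero in stage $0$ and at most $4/T$ afterwards. Introduce a scalar coordinate $s$ and the convex function

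$$\chi(x,s)=\max_{J,\,t\le T}\Big[\frac1\gamma\Big(\langle X_{J,t},x\rangle-\frac12\|X_{J,t}\|^2\Big)+\frac{\sigma_{J,t}}\eta s\Big].$$

The points $X_{J,t}$ with $t\ge2$ are distinct, since $a$ determines $J$ and $x_0$ increases strictly. At $t=1$ all the pieces coincide. On $s=0$, the active piece belongs to the point $X_{J,t}$ nearest to $x$. So on a neighbourhood of $X_{J,t}$ that does not depend on $\gamma$,

$$\nabla\chi(x,0)=(X_{J,t}/\gamma,\ \sigma_{J,t}/\eta).$$

Let $R_0=1+\max_{J,\,t\le T+1}\|X_{J,t}\|=O(1+\alpha\log n)$, and let $h_{\max}$ be the maximum of $h$ on $\{\|x\|\le R_0\}$. Take

$$K=\{(x,s,\tau):\|x\|\le R_0,\ s=0,\ h(x)\le\gamma\tau\le h_{\max}\}.$$

Make $\tau$ heavy and thicken with $\psi\equiv1$. Start at $(0,0,h(0)/\gamma)$ and use the loss $f=f_0+\chi$. Its subgradients have norm at most $\sqrt2+O(n^{-1/2})+R_0/\gamma$, which is at most $2$ for large $n$ and $\gamma$.

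**Step 5: the algorithm follows the path.** Let $\gamma\to\infty$ with $n$ fixed. For each $\gamma$, choose $k$ so large that two conditions hold:

- Lemma 1 applies with $\nu=1/\gamma$ and failure probability at most $1/\gamma$.
- The $\ell_1$ lift minimises $\tau$ over the fibre to within $\gamma^{-2}$.

This is possible because, for fixed $\gamma$, the $m_t$ are bounded independently of $k$. We have $\omega(\mathcal C)/\gamma\to1$, so $\rho_t\to r_t$. Also $A_t^\top A_t\to I$ in probability, since $m_t\to\infty$ while the number of columns is fixed.

Suppose that the $x$-part of iterate $t$ tends to $X_{J,t}$ in probability. Then $v_t\to(V_{J,t},-\sigma_{J,t},0)$. Hence, uniformly on $K$ and in probability,

$$\Gamma_t(x,0,\tau)=\sqrt{\|x-V_{J,t}\|^2+\sigma_{J,t}^2}-r_t+o(1).$$

By Lemma 1(2), the $x$-part of iterate $t+1$ lies within $o(1)$ of the ball in (6). If $d_{J,t}=0$, it therefore tends to $X_{J,t+1}$.

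Otherwise, fix any $x$ in the interior of that ball. By Lemma 1(3), with probability tending to $1$ the fibre contains a point over $(x,0,h(x)/\gamma)$. The value of $h$ at the new iterate is then at most $\gamma\tau_{t+1}\le h(x)+1/\gamma$. Compactness and (6) again give convergence to $X_{J,t+1}$. By induction, all $T$ iterates converge to the intended path, for each of the finitely many $J$.

**Step 6: the risk.** Compare $\bar{\mathbf w}$ with the point obtained from it by setting $\pi=0$. This point lies in $\mathcal C$, because $h$ does not depend on $\pi$.

The linear terms of the loss agree at the two points, and $\chi\to0$ uniformly on $\mathcal C$. The terms containing $D_{J'}$ differ by at most $R^2/\sqrt n+o(1)$. A fresh example lies outside $J$ with probability $1-1/n$, and then the last term of $f_0$ is larger at $\bar{\mathbf w}$ by at least $R/100-R/400-o(1)$. For large $n$ and $\gamma$, it follows that $\epsilon_{risk}\ge R/500$. □

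### 6.3 Proof of Theorem 3

Let $z$ be uniform on $[2n]$. There are unit vectors $u_J\in\mathbb R^{100n}$, one for each $J\subseteq[2n]$, with pairwise inner products at most $1/4$. Indeed, normalised random sign vectors fail with probability at most $16^ne^{-100n/32}<1$.

Put $R=\frac1{40}\min\{1,\Delta_0,\omega/\sqrt n\}$ and

$$K=\{(x,s)\in\mathbb R^{100n}\times\mathbb R^{2n}:\|x\|\le R,\ s=0\}.$$

Thicken with $\psi\equiv1$ and $\gamma=\omega/2$, and start at the origin. The width is at most $10R\sqrt n+\omega/2\le\omega$. Define

$$K_z=\operatorname{conv}\big(\{0\}\cup\{Ru_J:z\in J\}\big),\qquad f=\varphi(\operatorname{dist}(x,K_z))-\frac RTs_z.$$

Here $\varphi(r)=r^2/2$ in (S), which gives a smooth loss, and $\varphi(r)=(r-R/16)_+/2$ in (N). For large $k$ the instance is normalised.

Let $p_S$ be the empirical distribution of the sample and $J$ its support. We make the algorithm visit $(\frac{t-1}TRu_J,0)$. At this point the distance term has zero gradient for every training example, so $v_t$ equals

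$$v_{t,S}=\Big(\frac{t-1}TRu_J,\ \frac{\eta R}Tp_S\Big).$$

For each $t$ there are finitely many such candidates, and each determines its $J$. The lift finds the candidate whose image under $A_t$ is nearest to $\theta_t$. It returns the shortest point of the fibre over the corresponding target $(\frac tTRu_J,0)$. If there is none, it returns the shortest point of the fibre.

The true target is within $2R/T\le\rho_t/10$ of $v_{t,S}$. By (3), with probability at least $0.9$ it has $\Gamma_t\le-\rho_t/2$ for every $t$. Distinct candidates almost surely have distinct images, and the law of these images does not depend on $k$. So for small $\nu$, with probability at least $0.9$, they are more than $2\nu$ apart at every step.

Lemma 1(1) and 1(3) now show by induction that the intended path is followed with probability at least $1/2$. The average then has $\bar x=\frac{T-1}{2T}Ru_J$.

If $z\notin J$, then $\langle u_J,\cdot\rangle\le R/4$ on $K_z$, so $\operatorname{dist}(\bar x,K_z)\ge R/8$. Such examples have probability at least $1/2$, and $\min_{\mathcal C}F=0$. Thus $\epsilon_{risk}\ge\varphi(R/8)/4$. □

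### 6.4 Proof of Theorem 4

Take $K=[0,1/2]$, translated so that $x-1/2$ is a heavy coordinate, and start at $x=0$. Put $\gamma=\omega/8$ and
$$\rho=\gamma/\sqrt m=\Delta_0/(8T)\le1/8.$$
Use $\psi(x)=\min\{1,x/(4\rho)\}$ for part 1 and $\psi\equiv1$ for part 2.

Below, $o(1)$ denotes an error that can be made arbitrarily small by taking $\nu$ small and then $k$ large. The $\ell_1$ lift maximises $x$ over the fibre up to $o(1)$. By (3), with probability at least $1-1/n$, Lemma 1 applies and the column $A_t$ has norm in $[1/2,2]$ for every $t$. We work on this event.

Suppose that $v_t\ge n^{-3}$ in part 1, or $v_t\ge-\rho/8$ in part 2. We claim that the $\ell_1$ lift gives

$$x_{t+1}\ge\min\{1/2,\ v_t+\rho\psi(v_t)/4\}-o(1).\tag{7}$$

Let $x'$ be the minimum on the right. If $v_t\le1/2$, then $\Gamma_t(x')\le-\rho\psi(v_t)/2$, and Lemma 1(3) gives (7). The same argument applies if $v_t>1/2$ and $\Gamma_t(1/2)\le-2\nu$. In the remaining case, Lemma 1(2) gives

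$$\Gamma_t(1/2)+\tfrac12(\tfrac12-x_{t+1})\le\Gamma_t(x_{t+1})\le\Gamma_t(1/2)+6\nu,$$

which also implies (7).

*Part 1.* Let all examples of $S$ have zero loss. Obtain $S'$ by giving one example the loss $-x$.

On $S$, the modified lift stays at $\mathbf w_1$. When $m_t\equiv m$, so does the $\ell_1$ lift, because any point $(x,y)$ in the fibre of $\mathbf w_1$ satisfies

$$x/2\le\|A_tx\|=\|M_ty\|\le(\rho+\nu)x/(4\rho).$$

This forces $x=0$ and $y=0$.

Now consider $S'$. If $v_t>0$, then $\theta_t\ne\Phi_t\mathbf w_1$ almost surely. For $v_t\le1/2$, this is because $\mathbf v_t\in\mathcal C$, so that $\theta_t=\Phi_t\mathbf v_t$. For $v_t>1/2$, the point of the segment from $\mathbf w_1$ to $\mathbf v_t$ with $x=1/2$ lies in $\mathcal C$ and has an image nearer to $\Phi_t\mathbf v_t$. So the two lifts agree at these steps.

The special example is used within the first $T/8$ steps, surely for CompGD and with probability at least $1/10$ for CompSGD. At that step $v_t\ge\eta_t/n\ge n^{-3}$, and always $v_t\ge x_t$.

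By (7), until it is within $o(1)$ of $1/2$, the iterate grows by a factor of at least $21/20$ per step while below $4\rho$, and by at least $\rho/5$ per step afterwards. The first phase takes $O(\log n)\le T/8$ steps. Hence $x_t\ge\min\{1/4,T\rho/25\}$ for $t\ge T/2$.

These iterates carry a constant fraction of the averaging weight. Therefore $\mathbb E\bar x(S')=\Omega(\min\{1,\Delta_0\})$, while $\mathbb E\bar x(S)\le1/n$. Testing on the loss $-x$ proves part 1.

*Part 2.* Give every example the loss $\lambda x$, where

$$\lambda=\min\{1,\rho/(8\eta_{\lceil T/4\rceil})\}\asymp\min\{1,\Delta_0/\sqrt n\}.$$

For $t\ge T/4$, (7) gives $x_{t+1}\ge\min\{1/2,x_t+\rho/8\}-o(1)$. Since $\Delta_0\ge100$, we get $x_t\ge1/4$ for $t\ge3T/4$. The minimiser is $x=0$, so both errors are $\Omega(\lambda)$. □

### 6.5 Proof of Theorem 5

Set

$$\gamma=\frac\omega2,\quad\rho=\frac\gamma{\sqrt m},\quad\kappa^2=\frac{200\log n}T,\quad R=\frac\rho{2\kappa},\quad b=\frac{\kappa}{2\sqrt{1-\kappa^2}}.$$

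For large $n$ we have $\kappa\le1/10$ and $\kappa/2\le b\le\kappa$. Take $K=[-R,R]\times\{0\}$ with coordinates $(x,s)$ and $\psi=(x+R)/(2R)$. Start at the origin, and let

$$f=\tfrac14(s+bx+8\rho)^2+(4\rho b-z)x,\qquad z\in\{0,\pm\tfrac12\}.$$

This instance is smooth and normalised. Write $\bar z$ for the sample mean and $E_t=2\rho+bx_t/4\in[1.8\rho,2.2\rho]$. Then

$$v_t=\big(x_t-bE_t-2\rho b+\bar z/2,\ -E_t\big).$$

Let $G=A_t^\top A_t$. By (3), with probability at least $1-1/n$, Lemma 1 applies and $\|G-I\|=O(\sqrt{\log n/m})$ at every step.

On this event $\Gamma_t\ge0.9E_t-\rho>0$ on $K$. By Lemma 1(2), $x_{t+1}$ minimises $\Gamma_t$ to within $4\nu$, whatever the lift. The function $\Gamma_t$ is strictly convex in $x$, and $(G,v_t)$ ranges over a compact set. So for small $\nu$, the point $x_{t+1}$ is within $\min\{R/2,1/(16n)\}$ of the exact minimiser.

That minimiser is $(v_t)_1+E_tZ$, clipped to $[-R,R]$, where $Z$ minimises $\zeta\mapsto\|A_t(\zeta,1)\|-\kappa\zeta$. Differentiating gives

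$$Z=-\frac{G_{12}}{G_{11}}+\frac{\kappa\sqrt{\det G}}{G_{11}\sqrt{G_{11}-\kappa^2}}=2b+O(\|G-I\|).$$

Before clipping, the minimiser is therefore

$$(1+b^2/4)x_t+\bar z/2+E_t(Z-2b).$$

The last term is $O(\omega\sqrt{\log n}/m)=O(\sqrt{\log n}/(\omega n))$. By (2), its absolute value is at most $1/(16n)$.

Let $S^\pm$ consist of $n-1$ zeros and one example $\pm1/2$. On $S^+$, induction gives $x_t\ge0$ and

$$x_{t+1}\ge\min\Big\{\frac R2,\ \Big(1+\frac{\kappa^2}{16}\Big)x_t+\frac1{8n}\Big\}.$$

Since $(1+\kappa^2/16)^{T/3}\ge n^3$, we have $x_t\ge R/2$ for $t\ge T/2$. As $|x_t|\le R$ always, $\mathbb E\bar x(S^+)\ge R/5$. The same argument gives $\mathbb E\bar x(S^-)\le-R/5$.

Finally, $f(\cdot,-1/2)-f(\cdot,1/2)=x$. One of these two test examples therefore shows that $\epsilon_{stab}\ge R/5$. □

### 6.6 Proof of Corollary 1

The upper bounds follow from Theorem 1 and $L\|\mathcal C\|\le1$. In view of Theorems 3 and 4, it remains to bound each quantity below by $\Omega(1/\sqrt n)$.

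Take $\mathcal C$ to be the segment $[0,1]$, start at $0$, and use losses that depend only on this coordinate. The sketches are almost surely injective on its line, so (1) is ordinary projected gradient descent.

With the loss $-x/(2\sum_t\eta_t)$, all iterates are at most $1/2$, and both errors are $\Omega(1/\sqrt n)$. Changing one of $n$ zero losses to $-x$ moves the output by $\eta(T-1)/(2n)\asymp1/\sqrt n$. □

## 7 Conclusions

The accumulated distortion $\Delta$ enters the optimisation error of CompGD divided by $\sqrt n$, but it enters the worst-case stability undivided. Projection dimensions that preserve optimisation can therefore destroy generalisation, and this happens for the $\ell_1$ lift on non-smooth problems.

Our lower bounds concern the update (1) on sets that need not have interior points. They do not limit other ways of using sketched gradients. We leave open the excess risk of the $\ell_1$ lift on smooth problems, and whether some lift attains the bound of Theorem 5.

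## References

[Amir et al., 2021] Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*.

[Bassily et al., 2020] Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

[Burla and Livni, 2026] Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

[Carmon et al., 2024] Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

[Feldman, 2016] Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

[Hardt et al., 2016] Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.

[Huang et al., 2023] Huang, Z., Lei, Y., and Kabán, A. Optimisation and learning with randomly compressed gradient updates. *Neural Computation*. doi:10.1162/neco_a_01588.

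[Kasiviswanathan, 2021] Kasiviswanathan, S. P. SGD with low-dimensional gradients with applications to private and distributed learning. *UAI*.

[Liang et al., 2015] Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

[Liaw et al., 2017] Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

[Livni, 2024] Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.

[Shalev-Shwartz et al., 2010] Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 11.

[Shin and Park, 2026] Shin, J. and Park, S. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.

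[Srebro et al., 2010] Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*.

[Talagrand, 2014] Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

## A Proof of the Upper Bounds

We use two published results, each in the moment form obtained by integrating its tail bound. Let $U\subset\mathbb R^d$ be bounded, and let $c$ denote an absolute constant.

**Matrix deviation** [Liaw et al., 2017]. *If $\Phi\in\mathbb R^{m\times d}$ has i.i.d. $N(0,1/m)$ entries and $\Xi=\sup_{u\in U}|\|\Phi u\|-\|u\||$, then*
$$(\mathbb E\Xi^2)^{1/2}\le c\big(\omega(U)+\sup_{u\in U}\|u\|\big)/\sqrt m.$$

**Subgaussian comparison** [Talagrand, 2014, Chapter 2]. *If $a:U\to\mathbb R^n$ is $\lambda$-Lipschitz and $\sigma$ is a uniform sign vector, then*
$$\Big(\mathbb E\sup_{u,u'\in U}|\langle\sigma,a(u)-a(u')\rangle|^4\Big)^{1/4}\le c\lambda\big(\omega(U)+\|U\|\big).$$

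*Proof of Theorem 1.* Condition on the past and on $\hat g_t$. Apply matrix deviation to $U=(\mathcal C-\mathcal C)+[-\hat g_t,\hat g_t]$, and call the supremum $\Xi_t$. Then $\mathbb E\Xi_t^2=O(\omega^2/m_t)$. Since $m_t\ge\omega^2$, we also have

$$\mathbb E\sup_{u\in U}\big|\|\Phi_tu\|^2-\|u\|^2\big|=O(\omega/\sqrt{m_t}).$$

*Optimisation.* Let $\mathbf u$ minimise $F_S$ on $\mathcal C$. Projection onto the convex set $\Phi_t\mathcal C$ gives

$$\|\Phi_t(\mathbf w_{t+1}-\mathbf u)\|^2\le\|\Phi_t(\mathbf v_t-\mathbf u)\|^2-\|\Phi_t(\mathbf w_{t+1}-\mathbf v_t)\|^2.$$

All three vectors lie in $U$. Removing $\Phi_t$ and expanding the squares yields

$$\mathbb E\big[2\eta_t\langle\hat g_t,\mathbf w_{t+1}-\mathbf u\rangle+\|\mathbf w_{t+1}-\mathbf w_t\|^2\big]\le\mathbb E\|\mathbf w_t-\mathbf u\|^2-\mathbb E\|\mathbf w_{t+1}-\mathbf u\|^2+O(\omega/\sqrt{m_t}).$$

In (S), convexity and smoothness bound the left side below by $\mathbb E[F_S(\mathbf w_{t+1})-F_S(\mathbf u)]$, and the first iterate contributes $O(1/T)$ to the average. In (N) and (R), the left side is at least $2\eta_t\mathbb E[F_S(\mathbf w_t)-F_S(\mathbf u)]-\eta_t^2L^2$. Summing over $t$ and applying Jensen's inequality proves part 1.

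*Stability.* Run the algorithm on $S\sim S'$ with the same sketches and indices, and put $\delta_t=\|\mathbf w_t-\mathbf w'_t\|$. Projection is non-expansive, so

$$\delta_{t+1}\le\|\Phi_t(\mathbf v_t-\mathbf v'_t)\|+\Xi_t.$$

The square of the first term has conditional mean $\|\mathbf v_t-\mathbf v_t'\|^2$. Gradient steps on smooth convex functions are non-expansive at these step sizes, and subgradients are monotone. Hence $\|\mathbf v_t-\mathbf v'_t\|$ is at most:

- $\delta_t+2L\eta/n$ in (S);
- $\sqrt{\delta_t^2+4L^2\eta^2}+2L\eta/n$ in (N);
- $\delta_t+2L\eta_t\mathbf 1\{\text{the differing example is drawn}\}$ in (R).

In (S) and (N), Minkowski's inequality and induction give

$$(\mathbb E\delta_t^2)^{1/2}=O(1/\sqrt n+\Delta).\tag{8}$$

In (N), the square root contributes at most $2L\eta\sqrt T=2L/\sqrt n$ to this bound. In (R), the same bound holds for $\mathbb E\delta_t$. Averaging the iterates proves part 2.

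*Risk in (N).* Parts 1 and 2 give the bound involving $\Delta$. Symmetrisation and subgaussian comparison with $a(\mathbf w)=(f(\mathbf w,z_i))_{i\le n}$ give $\epsilon_{risk}\le\epsilon_{opt}+O(\omega/\sqrt n)$.

*Risk in (S).* Let $\mathbf w^*$ minimise $F$ on $\mathcal C$, and set

$$b(\mathbf w,z)=f(\mathbf w,z)-f(\mathbf w^*,z)-\langle\nabla f(\mathbf w^*,z),\mathbf w-\mathbf w^*\rangle\ge0.$$

Write $\bar b$ and $\bar b_S$ for its population and empirical means. Since $\langle\nabla F(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\ge0$ on $\mathcal C$,

$$F(\mathbf w)-F(\mathbf w^*)\le(\bar b-2\bar b_S)(\mathbf w)+2[F_S(\mathbf w)-F_S(\mathbf w^*)]+2\langle\nabla F(\mathbf w^*)-\nabla F_S(\mathbf w^*),\mathbf w-\mathbf w^*\rangle.$$

Consequently,

$$\epsilon_{risk}\le\mathbb E(\bar b-2\bar b_S)(\bar{\mathbf w})+2\epsilon_{opt}+O(1/\sqrt n).\tag{9}$$

We bound the first term in two ways. As $b$ is smooth and non-negative, $\|\nabla b\|^2\le2b$, so $\sqrt b$ is $2^{-1/2}$-Lipschitz. It follows that
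$$b(\mathbf w',z)\le2b(\mathbf w,z)+\|\mathbf w-\mathbf w'\|^2.$$
Apply this with $z=z_i$, $\mathbf w=\bar{\mathbf w}$, and $\mathbf w'$ the output after resampling $z_i$. Averaging over $i$ and using (8) bounds the first term of (9) by $O(1/n+\Delta^2)$.

For the second bound, put $Q(\mathbf w)=\sum_ib(\mathbf w,z_i)$ and $Y(\mathbf w)=\sum_i\sigma_ib(\mathbf w,z_i)$. Introduce an independent sample and use $b'-2b=\frac32(b'-b)-\frac12(b'+b)$. Symmetrisation gives

$$\mathbb E\sup_{\mathcal C}(\bar b-2\bar b_S)\le\frac1n\mathbb E\sup_{\mathcal C}(3Y-Q).$$

The set $\{\mathbf w\in\mathcal C:Q(\mathbf w)\le r\}$ contains $\mathbf w^*$, where $Y=0$. On this set the map $\mathbf w\mapsto(b(\mathbf w,z_i))_i$ is $\sqrt{2r}$-Lipschitz, by the Lipschitz property of $\sqrt b$. So $W(r)=\sup_{Q\le r}|Y|$ satisfies $\mathbb EW(r)^4=O(r^2\omega^4)$.

With $r_l=2^l\omega^2$ and the inequality $(x-r)_+\le x^4/r^3$, we obtain

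$$\mathbb E\sup_{\mathcal C}(3Y-Q)\le3\mathbb EW(r_0)+\sum_{l\ge0}\frac{81\,\mathbb EW(2r_l)^4}{r_l^3}=O(\omega^2).$$

The first term of (9) is therefore also $O(\omega^2/n)$, which proves part 3. □
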